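# Saddlepoint Approximations for Mismatched Decoding: A Short Proof and a Corrected Lattice Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the saddlepoint approximations of Scarlett, Martinez and Guillén i Fàbregas for i.i.d. random coding over a discrete memoryless channel with a given decoding metric. If the information density is finite and has positive variance, the approximation to the weakened random-coding union bound has vanishing relative error whenever the number of codewords tends to infinity. If the metric is non-singular and has the same zeros as the channel, the union bound itself is asymptotically at most a refined bound, whose approximation also has vanishing relative error. These statements follow from one Gaussian estimate, which is proved in full and holds uniformly in the rate. The refined upper bound requires one correction: its lattice constant must be computed conditionally on the channel output. An example shows that the bound is false with the constant originally printed.

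## I. Introduction

The random-coding union (RCU) bound [3] is accurate at short block lengths, but is usually hard to compute. Scarlett, Martinez and Guillén i Fàbregas [1, Thms. 6 and 7] gave single-letter saddlepoint approximations associated with this bound under mismatched decoding. Their result allows the rate to vary arbitrarily with the block length, and so covers error exponents, moderate deviations and second-order rates at once.

The goal of this paper is a simpler proof of that result. The separate results of [1] on cost-constrained ensembles are not treated.

### A. System Setup

Fix finite alphabets $\mathcal X$ and $\mathcal Y$, a channel $W(y|x)$, a metric $q(x,y)\ge0$, an input distribution $Q$, and a parameter $s>0$. Outputs of probability zero under $Q\times W$ are deleted. The information density is

$$
i_s(x,y)\triangleq\log\frac{q(x,y)^s}{\sum_{\bar x}Q(\bar x)q(\bar x,y)^s}.
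$$

As in [1], we assume throughout that $i_s(X,Y)$ is finite and has positive variance under $(X,Y)\sim Q\times W$.

Let $Q^n,W^n,q^n$ be the product extensions of $Q,W,q$, and let $i_s^n(\boldsymbol x,\boldsymbol y)\triangleq\sum_j i_s(x_j,y_j)$. Let $(\boldsymbol X,\boldsymbol Y)\sim Q^n\times W^n$, and let $\overline{\boldsymbol X}\sim Q^n$ be an independent codeword. The pairwise error probability is

$$
p(\boldsymbol x,\boldsymbol y)\triangleq\mathbb P\big[q^n(\overline{\boldsymbol X},\boldsymbol y)\ge q^n(\boldsymbol x,\boldsymbol y)\big].
$$

For $M$ codewords, the RCU bound and its weakening by Markov's inequality are

$$
\mathrm{rcu}(n,M)\triangleq\mathbb E\big[\min\{1,(M-1)p(\boldsymbol X,\boldsymbol Y)\}\big],
$$

$$
\mathrm{rcu}_s(n,M)\triangleq\mathbb E\big[\min\{1,(M-1)e^{-i_s^n(\boldsymbol X,\boldsymbol Y)}\}\big].
$$

The rate is $R=\frac1n\log M$.

### B. Notation

Logarithms are natural, $\mathrm i$ is the imaginary unit, and $\phi(z;m,V)$ is the Gaussian density with mean $m$ and variance $V$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the block length, the rate or the tilting parameter.

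### C. Overview of Earlier Work

Prefactors of the random-coding error probability at fixed rates were studied by Dobrushin [4], Gallager [5], and Altuğ and Wagner [6]. The saddlepoint approximation of $\mathrm{rcu}_s$ was derived heuristically in [7].

The proof in [1], summarized in [2], has two parts. The first applies an Edgeworth expansion or a lattice local limit theorem, and compares the remainders with the main term in five ranges of the limiting rate. The second bounds the pairwise error probability using two further local limit theorems [9], [10], and removes atypical outputs by the method of types.

Complex integration and Laplace inversion were applied to random-coding bounds in [11], [12], the latter for lattice and strongly non-lattice distributions. The use of a transform below is therefore not new. Expansions that are uniform in a tilting parameter appear in [13].

Honda [14], [15] obtained exact asymptotics at fixed rates under maximum-likelihood (ML) decoding, using two-dimensional limit theorems. He also observed that the proof in [2] does not use the correct lattice span [14, Remark 1]. The conditional span used below is his.

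We keep two standard changes of measure from [1]: exponential tilting [16], and the reverse-channel identity of [17, Sec. 3.4.5]. Part of Appendix A is the classical characteristic-function proof of the local limit theorem [8, Sec. XV.5].

### D. Contributions

1. In Section II, we give one Gaussian estimate for the function $\min\{e^{-\rho z},e^{(1-\rho)z}\}$, uniform over $\rho\in[0,1]$.
2. In Sections III-A and III-B, we show that the error in this estimate is negligible compared with the main term at every rate. This proves [1, Thm. 6] without dividing the rates into ranges.
3. In Section III-C, we apply the same estimate to the pairwise error probability. Under the support and non-singularity assumptions of [1], this proves [1, Thm. 7], with a corrected lattice constant in its upper bound.
4. In Section III-D, we show that the upper bound fails with the printed constant, even under ML decoding.

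The only external results used are Fourier inversion, the ordinary central limit theorem, and Hoeffding's inequality.

## II. A Uniform Gaussian Estimate

Let $\mathcal A=(A_1,\dots,A_K)$ be finite nonempty subsets of $\mathbb R$, not all singletons. Let $D$ be the set of positive differences $a-a'$ with $a$ and $a'$ in the same $A_k$. The *span* of $\mathcal A$ is the largest $h>0$ such that $D\subset h\mathbb Z$. If there is no such $h$, the span is $h=0$.

Given $\kappa>0$, we call $S=z_0+\xi_1+\dots+\xi_n$ an *admissible sum of length $n$* if the following hold:

- $z_0$ is a real constant, and the $\xi_j$ are independent;
- each $\xi_j$ is assigned a set $A_k$, takes values in it, and takes each of these values with probability at least $\kappa$;
- each $A_k$ is assigned to at least $\kappa n$ summands.

Write $m=\mathbb E[S]$ and $V=\mathrm{Var}[S]$, and note that $cn\le V\le Cn$. We associate a measure $G_S$ with $S$. If $h=0$, it has density $\phi(z;m,V)$. If $h>0$, then $S$ takes values in a single coset $L$ of $h\mathbb Z$, and $G_S$ puts mass $h\phi(z;m,V)$ at each $z\in L$.

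For $\rho\in[0,1]$, define

$$
f_\rho(z)\triangleq\min\{e^{-\rho z},e^{(1-\rho)z}\}=e^{-\rho z}\min\{1,e^z\}.
$$

**Lemma 1.** *Fix $\mathcal A$ and $\kappa$. There is a sequence $\epsilon_n\to0$ such that, for every admissible sum $S$ of length $n$ and every $\rho\in[0,1]$,*

$$
\Big|\mathbb E[f_\rho(S)]-\int f_\rho\,dG_S\Big|\le\frac{\epsilon_n}{1+\rho(1-\rho)\sqrt n}.\tag{1}
$$

*Proof:* See Appendix A. ∎

The denominator has a simple meaning. The peak of $f_\rho$ has width of order $1/(\rho(1-\rho))$, and $S$ has spread of order $\sqrt n$. When the peak is near the mean, the main term is therefore of order $1/(1+\rho(1-\rho)\sqrt n)$, and (1) bounds the *relative* error.

## III. Saddlepoint Approximations

### A. Preliminary Definitions and Results

For $\rho\in[0,1]$, define

$$
E_0(\rho)\triangleq-\log\mathbb E\big[e^{-\rho i_s(X,Y)}\big],\qquad
P_\rho(x,y)\triangleq Q(x)W(y|x)e^{E_0(\rho)-\rho i_s(x,y)}.
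$$

The distributions $P_\rho$ have the same support as $Q\times W$, and their nonzero masses are bounded below uniformly in $\rho$. Under $P_\rho$, the variable $i_s$ has mean $E_0'(\rho)$ and variance $-E_0''(\rho)>0$.

Let $\hat\rho$ maximize $E_0(\rho)-\rho R$ over $[0,1]$, and set

$$
E_r\triangleq E_0(\hat\rho)-\hat\rho R,\qquad c_1\triangleq R-E_0'(\hat\rho),\qquad c_2\triangleq-E_0''(\hat\rho).
$$

By optimality, $c_1>0$ forces $\hat\rho=0$, and $c_1<0$ forces $\hat\rho=1$. Since $f_0=1$ on $[0,\infty)$, $f_1=1$ on $(-\infty,0]$, and $f_\rho(0)=1$, we have at every rate

$$
f_{\hat\rho}(nc_1)=1.\tag{2}
$$

Let $Z\triangleq nR-i_s^n(\boldsymbol X,\boldsymbol Y)$. Under $P_{\hat\rho}^n$, it has mean $nc_1$ and variance $nc_2$. Writing $\mathbb E_{\hat\rho}$ for expectation under this law, we have for any $F=F(\boldsymbol X,\boldsymbol Y)$ that

$$
\mathbb E[F]=e^{-nE_r}\,\mathbb E_{\hat\rho}\big[e^{-\hat\rho Z}F\big].\tag{3}
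$$

Let $h$ be the span of the support of $i_s(X,Y)$, viewed as a single set. If $h>0$, let $L_n$ be the coset of $h\mathbb Z$ containing the values of $Z$. For real $b$, define

$$
\Gamma_n(R,b)\triangleq
\begin{cases}
\displaystyle\int_{-\infty}^{\infty}e^{-\hat\rho z}\min\{1,e^{z-b}\}\,\phi(z;nc_1,nc_2)\,dz,&h=0,\\[3mm]
\displaystyle h\sum_{z\in L_n}e^{-\hat\rho z}\min\{1,e^{z-b}\}\,\phi(z;nc_1,nc_2),&h>0.
\end{cases}\tag{4}
$$

The prefactors $\alpha_n$ and $\beta_n$ of [1] are instances of (4), with the integral or sum split at $z=b$.

**Lemma 2.** *Uniformly in $R\ge0$ and $|b|\le\sqrt n$,*

$$
\mathbb E\big[\min\{1,e^{Z-b}\}\big]=(1+o(1))\,\Gamma_n(R,b)\,e^{-nE_r},\tag{5}
$$

$$
\Gamma_n(R,b)\ge\frac{c\,e^{-\hat\rho b}}{\sqrt n}.\tag{6}
$$

*Proof:* Under $P_{\hat\rho}^n$, the variable $S=Z-b$ is an admissible sum. Its family $\mathcal A$ consists of the support of $-i_s(X,Y)$, and $\kappa$ does not depend on $R$. By (3) and (4),

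$$
\mathbb E\big[\min\{1,e^{Z-b}\}\big]=e^{-nE_r-\hat\rho b}\,\mathbb E_{\hat\rho}[f_{\hat\rho}(S)],\qquad
\Gamma_n(R,b)=e^{-\hat\rho b}\int f_{\hat\rho}\,dG_S.
$$

Put $w=\hat\rho(1-\hat\rho)$. In view of Lemma 1, both claims follow once we show that

$$
\int f_{\hat\rho}\,dG_S\ge\frac{c}{1+w\sqrt n}.\tag{7}
$$

Let $\ell=\sqrt n/(1+w\sqrt n)$, so that $\ell\le\sqrt n$ and $w\ell\le1$. Let $I$ be the interval of length $\ell+h$ that starts at $nc_1$ and extends to the right if $\hat\rho\le\frac12$, and to the left otherwise. In that direction, $\log f_{\hat\rho}$ decreases at rate at most $\min\{\hat\rho,1-\hat\rho\}\le2w$. Hence (2) gives $f_{\hat\rho}\ge e^{-2-h}$ on $I$.

Every point of $I$ is within $2\sqrt n+h$ of the mean $nc_1-b$ of $S$. The Gaussian density is therefore at least $c/\sqrt n$ on $I$. If $h>0$, then $I$ contains at least $\ell/h$ points of any coset of $h\mathbb Z$. Thus $G_S(I)\ge c\ell/\sqrt n$ for all $h\ge0$, which proves (7). ∎

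### B. Approximation for $\mathrm{rcu}_s(n,M)$

The approximation is $\widehat{\mathrm{rcu}}_s(n,M)\triangleq\Gamma_n(R,0)e^{-nE_r}$. The following is [1, Thm. 6].

**Theorem 1.** *Under the setup of Section I-A, for any sequence $M_n\to\infty$,*

$$
\lim_{n\to\infty}\frac{\widehat{\mathrm{rcu}}_s(n,M_n)}{\mathrm{rcu}_s(n,M_n)}=1.
$$

*Proof:* We have $\mathrm{rcu}_s(n,M)=\mathbb E[\min\{1,(1-\frac1M)e^Z\}]$. This lies between $1-\frac1M$ and $1$ times $\mathbb E[\min\{1,e^Z\}]$. Apply (5) with $b=0$. ∎

### C. Approximation for $\mathrm{rcu}(n,M)$

*1) Technical Assumptions:* For each output $y$, let

$$
A_y\triangleq\{i_s(x,y):Q(x)W(y|x)>0\}.
$$

The support and non-singularity assumptions of [1] are

$$
q(x,y)>0\iff W(y|x)>0,\tag{8}
$$

$$
\mathcal Y_1\triangleq\{y:|A_y|\ge2\}\ne\emptyset.\tag{9}
$$

*2) Definitions:* The reverse channel is $\widetilde P(x|y)\triangleq Q(x)e^{i_s(x,y)}$. Let $v(y)$ be the variance of $i_s(\widetilde X,y)$ under $\widetilde X\sim\widetilde P(\cdot|y)$. By (8), this variable has support $A_y$. With $P_{\hat\rho}(y)$ denoting the output marginal, set

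$$
c_3\triangleq\sum_yP_{\hat\rho}(y)v(y).
$$

By (9), we have $c\le c_3\le C$ at all rates.

Given a constant $\psi>0$, put $b_n\triangleq\log(\sqrt{2\pi nc_3}/\psi)$ and define

$$
\mathrm{rcu}_s^*(n,M;\psi)\triangleq\mathbb E\bigg[\min\bigg\{1,\frac{M\psi}{\sqrt{2\pi nc_3}}e^{-i_s^n(\boldsymbol X,\boldsymbol Y)}\bigg\}\bigg],
$$

$$
\widehat{\mathrm{rcu}}_s^*(n,M;\psi)\triangleq\Gamma_n(R,b_n)e^{-nE_r}.
$$

Let $\Psi(u)\triangleq u/(1-e^{-u})$ for $u>0$, and $\Psi(0)\triangleq1$. The *conditional span* $h_{\mathrm c}$ is the span of the family $(A_y)_{y\in\mathcal Y}$.

*3) Main Result:*

**Theorem 2.** *Under the setup of Section I-A and assumptions (8)–(9), let $\{M_n\}$ be any sequence of positive integers. For every constant $\psi>0$,*

$$
\lim_{n\to\infty}\frac{\widehat{\mathrm{rcu}}_s^*(n,M_n;\psi)}{\mathrm{rcu}_s^*(n,M_n;\psi)}=1.\tag{10}
$$

*Moreover,*

$$
\mathrm{rcu}(n,M_n)\le(1+o(1))\,\mathrm{rcu}_s^*\big(n,M_n;\Psi(h_{\mathrm c})\big).\tag{11}
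$$

*Proof:* See Appendix B. ∎

In [1, Thm. 7], both claims are stated with $\psi=\Psi(\bar h)$, where $\bar h$ is the span of the single set $\bigcup_{y\in\mathcal Y_1}A_y$. Thus (10) contains the printed limit, and (11) is the printed inequality whenever $\bar h=h_{\mathrm c}$.

The two spans agree if $h_{\mathrm c}=0$. They also agree if the sets $A_y$, $y\in\mathcal Y_1$, have a common point, as in the saddlepoint examples of [1]. In general, $\bar h\le h_{\mathrm c}$, and the next example shows that the distinction matters.

### D. Example

Let $\mathcal X=\mathcal Y=\{1,2\}\times\{0,1\}$. The first coordinate is received without error, and the second passes through a binary symmetric channel with crossover probability $0.1$. Under $Q$, the coordinates are independent, with distributions $(\frac13,\frac23)$ and $(\frac12,\frac12)$. Take $q(x,y)=W(y|x)$, $s=\frac12$ and $M_n=\lfloor(3/2)^n\rfloor$.

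**Proposition 1.** *This example satisfies (8)–(9), with $\bar h=0$ and $h_{\mathrm c}=\log3$, and*

$$
\liminf_{n\to\infty}\frac{\mathrm{rcu}(n,M_n)}{\mathrm{rcu}_s^*(n,M_n;\Psi(\bar h))}\ge\frac{3\log3}{2\sqrt2}>1.16.
$$

*Proof:* See Appendix C. ∎

Hence the inequality in [1, Thm. 7] is false as printed.

## IV. Discussion and Conclusion

Both saddlepoint theorems of [1] have been derived from Lemma 1, with one necessary change of constant. The three locations of the saddlepoint ($\hat\rho=0$, $0<\hat\rho<1$ and $\hat\rho=1$) enter only through (2). When the rate varies, so does the tilted law, and Lemma 1 supplies the uniformity that this requires.

The additive estimates used in [1] at fixed error probability can be obtained in the same way. If the Berry–Esseen theorem replaces the central limit theorem in Appendix A, the left side of (1) is seen to be $O(n^{-1/2})$ uniformly. Since $E_r\ge0$, the additive error in (5) is then $O(n^{-1/2})$ for $b\ge0$.

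## Appendix

### A. Proof of Lemma 1

Let $\Delta$ be the left side of (1), and put $w=\rho(1-\rho)$. It suffices to show that

$$
\Delta\to0\qquad\text{and}\qquad w\sqrt n\,\Delta\to0\tag{12}
$$

along any sequence of admissible sums and values of $\rho$ with $n\to\infty$. Write $\phi(z)=\phi(z;m,V)$ and $\chi(t)=\mathbb E[e^{\mathrm it(S-m)}]$.

The centered summands are independent and uniformly bounded, and $V\to\infty$. By the central limit theorem [8], $(S-m)/\sqrt V$ converges in law to a standard Gaussian. Its distribution function therefore converges uniformly, and its characteristic function converges uniformly on bounded sets. Since $V\le Cn$, this gives

$$
\sup_{I\text{ interval}}\Big|\mathbb P[S\in I]-\int_I\phi\Big|\to0,\tag{13}
$$

$$
\chi(u/\sqrt n)-e^{-Vu^2/(2n)}\to0\quad\text{for each }u\in\mathbb R.\tag{14}
$$

*1) The First Limit in (12):* If $h>0$ and $g\ge0$ is bounded, integrable and unimodal, then

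$$
\Big|h\sum_{z\in L}g(z)-\int g\Big|\le h\sup g.\tag{15}
$$

Indeed, this holds for the indicator of a bounded interval, and $g=\int_0^{\sup g}\mathbf 1\{g>u\}\,du$.

Applying (15) to $g=\phi\mathbf 1_I$ shows that (13) remains true with $G_S(I)$ in place of $\int_I\phi$. Now $f_\rho=\int_0^1\mathbf 1\{f_\rho>u\}\,du$, and each set $\{f_\rho>u\}$ is an interval. Hence $\Delta\to0$.

It remains to prove the second limit, for which we may assume $w>0$.

*2) The Characteristic Function:* If $\xi$ is a summand assigned to $A_k$ and $\xi'$ is an independent copy, then

$$
\big|\mathbb E[e^{\mathrm it\xi}]\big|^2=1-\mathbb E\big[1-\cos t(\xi-\xi')\big]
\le\exp\bigg(-2\kappa^2\sum_{\substack{a,a'\in A_k\\a>a'}}\big(1-\cos t(a-a')\big)\bigg).
$$

Multiplying over the summands yields

$$
|\chi(t)|\le\exp\bigg(-\kappa^3n\sum_{d\in D}(1-\cos dt)\bigg).\tag{16}
$$

Let $B=\pi/h$ if $h>0$, and let $B$ be any fixed positive number if $h=0$. The sum in (16) vanishes at $t\ne0$ only if $D\subset(2\pi/|t|)\mathbb Z$. By the definition of the span, it has no zero with $0<|t|\le B$. Its ratio to $t^2$ also has a positive limit at zero. Hence $|\chi(t)|\le e^{-c_Bnt^2}$ on $[-B,B]$ for some $c_B>0$.

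Substituting $t=u/\sqrt n$, and using (14) and dominated convergence, we obtain

$$
\eta\triangleq\int_{-\infty}^{\infty}\Big|\chi(t)\mathbf 1\{|t|\le B\}-e^{-Vt^2/2}\Big|\,dt=o(n^{-1/2}).\tag{17}
$$

*3) Lattice Case:* For $z\in L$, Fourier inversion gives

$$
\mathbb P[S=z]-h\phi(z)=\frac h{2\pi}\int_{-\infty}^{\infty}e^{-\mathrm it(z-m)}\Big(\chi(t)\mathbf 1\{|t|\le B\}-e^{-Vt^2/2}\Big)dt,
$$

so that

$$
\sup_{z\in L}\big|\mathbb P[S=z]-h\phi(z)\big|\le h\eta.\tag{18}
$$

Since $\int f_\rho=1/w$, (15) gives $h\sum_{z\in L}f_\rho(z)\le1/w+h$. Thus $w\Delta\le(1+h)\eta=o(n^{-1/2})$.

*4) Non-Lattice Case:* The Fourier transform of $f_\rho$ is

$$
\int e^{-\mathrm itz}f_\rho(z)\,dz=\frac1{\rho+\mathrm it}+\frac1{1-\rho-\mathrm it}=\frac1{w+t^2+\mathrm it(1-2\rho)}.
$$

Its modulus is at most $1/(w+t^2)$, which is integrable. By Fourier inversion and $w/(w+t^2)\le\min\{1,t^{-2}\}$,

$$
2\pi w\Delta\le\int_{-\infty}^{\infty}\frac{w\,|\chi(t)-e^{-Vt^2/2}|}{w+t^2}\,dt\le\eta+\int_{|t|>B}\frac{|\chi(t)|}{t^2}\,dt.\tag{19}
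$$

Fix one $d\in D$ and put $\tau=2\pi/d$. By (16), $|\chi(t)|$ is at most the $\tau$-periodic function $e^{-\kappa^3n(1-\cos dt)}$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, this function has integral at most $C/\sqrt n$ over a period, with $C$ independent of $B$. Splitting the last integral in (19) into periods and using (17), we get

$$
\limsup_{n\to\infty}w\sqrt n\,\Delta\le C\sum_{j=0}^{\infty}\frac1{(B+j\tau)^2}.
$$

Letting $B\to\infty$ completes the proof of (12). ∎

### B. Proof of Theorem 2

We have $\mathrm{rcu}_s^*=\mathbb E[\min\{1,e^{Z-b_n}\}]$ and $b_n=\frac12\log n+O(1)$. Hence (5) gives (10). Together with (6), it also gives, for large $n$,

$$
\mathrm{rcu}_s^*(n,M;\psi)\ge\frac cn\,e^{-nE_r}.\tag{20}
$$

To prove (11), take $\psi=\Psi(h_{\mathrm c})\ge1$ and fix $\theta\in(0,\frac12)$.

*1) The Pairwise Error Probability:* Fix a pair $(\boldsymbol x,\boldsymbol y)$ of positive probability. Draw $\widetilde X_j\sim\widetilde P(\cdot|y_j)$ independently, and put

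$$
T\triangleq\sum_{j=1}^n\big(i_s(\widetilde X_j,y_j)-i_s(x_j,y_j)\big).
$$

For fixed $\boldsymbol y$, the functions $q^n$ and $i_s^n$ order the codewords in the same way. Also, $Q(\bar x)=\widetilde P(\bar x|y)e^{-i_s(\bar x,y)}$ whenever $q(\bar x,y)>0$. Therefore

$$
p(\boldsymbol x,\boldsymbol y)=e^{-i_s^n(\boldsymbol x,\boldsymbol y)}\,\mathbb E\big[e^{-T}\mathbf 1\{T\ge0\}\big].\tag{21}
$$

Each term of $T$ is a difference of two points of the same set $A_{y_j}$. Thus $T\in h_{\mathrm c}\mathbb Z$ if $h_{\mathrm c}>0$.

*2) Typical Outputs:* Call $\boldsymbol y$ *typical* if the empirical frequency of each letter $y$ is within $n^{-1/3}$ of $P_{\hat\rho}(y)$. In that case,

$$
V\triangleq\mathrm{Var}[T]=\sum_{j=1}^n v(y_j)=nc_3(1+o(1)).
$$

Moreover, for large $n$, the variable $T/\theta$ is an admissible sum for the family $(A_y/\theta)_{y\in\mathcal Y}$, with a fixed $\kappa$. Here and below, all estimates are uniform in $R$, $\boldsymbol x$ and typical $\boldsymbol y$.

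The function $f_\theta(z/\theta)$ equals $e^{-z}$ for $z\ge0$ and $e^{(1-\theta)z/\theta}$ for $z<0$. It therefore majorizes $e^{-z}\mathbf 1\{z\ge0\}$. Applying Lemma 1 to $T/\theta$ with $\rho=\theta$ gives

$$
\mathbb E\big[e^{-T}\mathbf 1\{T\ge0\}\big]\le\int f_\theta(z/\theta)\,G_T(dz)+o(n^{-1/2}).
$$

Bound the Gaussian density by $1/\sqrt{2\pi V}$. What remains is the integral of $f_\theta(z/\theta)$ if $h_{\mathrm c}=0$, and otherwise $h_{\mathrm c}$ times its sum over $h_{\mathrm c}\mathbb Z$. In both cases, the part $z\ge0$ contributes exactly $\Psi(h_{\mathrm c})$, and the part $z<0$ contributes at most $\theta/(1-\theta)\le2\theta$. Hence, by (21), for large $n$,

$$
Mp(\boldsymbol x,\boldsymbol y)\le(1+3\theta)\frac{M\psi}{\sqrt{2\pi nc_3}}\,e^{-i_s^n(\boldsymbol x,\boldsymbol y)}.
$$

The typical outputs thus contribute at most $(1+3\theta)\,\mathrm{rcu}_s^*$ to $\mathrm{rcu}$.

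*3) Atypical Outputs:* By (21), we always have $\min\{1,Mp\}\le\min\{1,e^Z\}\le e^{\hat\rho Z}$. Hoeffding's inequality [18] states that an empirical frequency in $n$ i.i.d. trials deviates from its mean by more than $\delta$ with probability at most $2e^{-2n\delta^2}$. By (3), the atypical outputs therefore contribute at most

$$
e^{-nE_r}\,P_{\hat\rho}^n[\boldsymbol Y\text{ is atypical}]\le2|\mathcal Y|\,e^{-2n^{1/3}}e^{-nE_r}.
$$

This is $o(\mathrm{rcu}_s^*)$ by (20). Hence $\limsup_n\mathrm{rcu}/\mathrm{rcu}_s^*\le1+3\theta$, and letting $\theta\to0$ proves (11). ∎

### C. Proof of Proposition 1

When the first coordinate is $1$, $e^{i_s}$ equals $\frac92$ without a crossover and $\frac32$ with one. When it is $2$, the values are $\frac94$ and $\frac34$. Thus (9) holds and $h_{\mathrm c}=\log3$, while (8) is immediate. The union of the sets $A_y$ has both $\log2$ and $\log3$ as differences. Their ratio is irrational, so $\bar h=0$.

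The reverse channel has probabilities $(\frac34,\frac14)$ for every output, so $c_3=\frac3{16}(\log3)^2$ at every rate. Direct calculation gives $\mathbb E[e^{-i_s(X,Y)}]=\frac49$. Dropping the truncation, we obtain

$$
\mathrm{rcu}_s^*(n,M_n;1)\le\frac{M_n(4/9)^n}{\log3\,\sqrt{3\pi n/8}}.\tag{22}
$$

A competing codeword has positive metric only if all its first coordinates agree with those of the output. Hence $p\le(2/3)^n$, and the truncation in $\mathrm{rcu}(n,M_n)$ is inactive. This agreement has overall probability $(5/9)^n$, so

$$
\mathrm{rcu}(n,M_n)=(M_n-1)(5/9)^n\,\mathbb P\Big[\sum_{j=1}^n(N_j-\overline N_j)\ge0\Big],
$$

where the $N_j\sim\mathrm{Bernoulli}(0.1)$ and $\overline N_j\sim\mathrm{Bernoulli}(0.5)$ are independent.

Each difference takes the values $1,0,-1$ with probabilities $0.05,0.5,0.45$. Weighting the value $k$ by $3^k$ gives total mass $0.8$ and normalized probabilities $\frac3{16},\frac58,\frac3{16}$. If $S$ is a sum of $n$ independent variables with this last law, then

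$$
\mathrm{rcu}(n,M_n)=(M_n-1)(4/9)^n\sum_{k\ge0}3^{-k}\,\mathbb P[S=k].\tag{23}
$$

The sum $S$ has mean zero, variance $3n/8$ and span one. By (17)–(18), $\sqrt{3\pi n/4}\;\mathbb P[S=k]\to1$ for each fixed $k$. Fatou's lemma shows that the sum in (23) is at least $(\frac32-o(1))/\sqrt{3\pi n/4}$. Dividing (23) by (22) gives the claim. ∎

## References

[1] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014. arXiv:1303.6166.

[2] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "The saddlepoint approximation: Unified random coding asymptotics for fixed and varying rates," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014, pp. 1892–1896. arXiv:1402.3941.

[3] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, pp. 2307–2359, 2010.

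[4] R. L. Dobrushin, "Asymptotic estimates of the probability of error for transmission of messages over a discrete memoryless communication channel with a symmetric transition probability matrix," *Theory Probab. Appl.*, vol. 7, no. 3, pp. 270–300, 1962.

[5] R. G. Gallager, "The random coding bound is tight for the average code," *IEEE Trans. Inf. Theory*, vol. 19, no. 2, pp. 244–246, 1973.

[6] Y. Altuğ and A. B. Wagner, "Refinement of the random coding bound," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, pp. 6005–6023, 2014.

[7] A. Martinez and A. Guillén i Fàbregas, "Saddlepoint approximation of random-coding bounds," in *Proc. Inf. Theory Appl. Workshop*, 2011.

[8] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. 2, 2nd ed. Wiley, 1971.

[9] J. Mineka and S. Silverman, "A local limit theorem and recurrence conditions for sums of independent non-lattice random variables," *Ann. Math. Statist.*, vol. 41, no. 2, pp. 592–600, 1970.

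[10] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

[11] A. Martinez, J. Scarlett, M. Dalai, and A. Guillén i Fàbregas, "A complex-integration approach to the saddlepoint approximation for random-coding bounds," in *Proc. Int. Symp. Wireless Commun. Syst.*, 2014.

[12] J. Font-Segura, A. Martinez, and A. Guillén i Fàbregas, "Asymptotics of the random coding union bound," in *Proc. Int. Symp. Inf. Theory Appl.*, 2018.

[13] A. Lancho, J. Östman, G. Durisi, T. Koch, and G. Vazquez-Vilar, "Saddlepoint approximations for short-packet wireless communications," *IEEE Trans. Wireless Commun.*, vol. 19, no. 7, pp. 4831–4846, 2020.

[14] J. Honda, "Exact asymptotics for the random coding error probability," 2015. arXiv:1506.03355.

[15] J. Honda, "Comprehensive analysis on exact asymptotics of random coding error probability," 2017. arXiv:1707.04401.

[16] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

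[17] Y. Polyanskiy, "Channel coding: Non-asymptotic fundamental limits," Ph.D. dissertation, Princeton University, 2010.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
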